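# Trading Accuracy for Memory in Context-based Distributed Constraint Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-based algorithms for distributed constraint optimization problems (DCOPs) may need $d^w$ table entries per agent, where $d$ is the domain size and $w$ is the width of the pseudo tree. Learned approximations of the tables save memory but do not guarantee a good solution. This paper shows that any fixed root of the table size suffices for near-optimality. For binary DCOPs with nonnegative utilities and any fixed $\varepsilon,\delta\in(0,1)$, we find a $(1-\varepsilon)$-optimal solution deterministically with $d^{\delta w}$ entries per agent. The time is $d^{Cw}$ up to polynomial factors, where $C\le 2\lceil 2/(\varepsilon\delta)\rceil^{1/\delta}$. If the pseudo tree is a chain, polynomial memory and time $d^{O(w\log^2(2/\varepsilon))}$ suffice for an expected loss of $\varepsilon$ times the total utility range. On general pseudo trees, we prove that non-adaptive $(\max,+)$ dynamic programs need $C\ge\delta(1/\varepsilon)^{\Omega(1/\delta)}$ for all sufficiently small $\varepsilon$ and $\delta$. When also $\varepsilon\le\delta$, the best constant for these programs is therefore $(1/\varepsilon)^{\Theta(1/\delta)}$.

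## 1 Introduction

In a distributed constraint optimization problem (DCOP) [Modi *et al.*, 2005; Fioretto *et al.*, 2018], $n$ agents choose values from domains of size at most $d$ to optimize a sum of local functions. Local search [Zhang *et al.*, 2005] needs little memory but can stop far from the optimum. Inference [Petcu and Faltings, 2005] and context-based sampling [Ottens *et al.*, 2017] arrange the agents in a pseudo tree and keep information for each context, i.e., each assignment to the relevant ancestors. On a pseudo tree of width $w$, an agent can face $d^w$ contexts.

Deng *et al.* [2021] seek the benefit of contexts without the large tables. They run regret-matching in each context and compress the regrets with neural networks. The method performs well empirically, but its theorems bound local regret rather than the quality of the solution. This leaves a basic question open: how far can the tables be shrunk if the solution must remain near-optimal and the time must remain single-exponential in $w$?

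For exact solving, the corresponding question goes back to Alekhnovich and Razborov [2002], and the expected answer is negative. Polynomial memory is possible with time $d^{O(w\log n)}$ [Darwiche, 2001], or with an exponent quadratic in $w$ for fixed $d$ [Lokshtanov *et al.*, 2011]. Bounded tables [Petcu and Faltings, 2007; Marinescu and Dechter, 2009] come without a single-exponential time guarantee. Allender *et al.* [2014] give tradeoffs for satisfiability that keep the factor $\log n$ in the exponent, and conjecture that it cannot be avoided with memory $2^{o(w)}$. Pilipczuk and Wrochna [2018] give evidence of a barrier even for chains.

Approximate methods have not settled the question either. Mini-buckets [Dechter and Rish, 2003] and bounded Max-sum [Rogers *et al.*, 2011] limit the memory, but their error then depends on the instance. The closest result with a prescribed error is due to Dvořák and Sereni [2020]. They show that deleting an $\varepsilon$ fraction of a graph of treewidth $w$ leaves treedepth $O_w(\varepsilon^{-w})$, which is tight for fixed $w$ (see [Hodor *et al.*, 2026]). This gives polynomial memory, with a time bound doubly exponential in $w$.

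In this paper, we show that a small loss of accuracy permits a large saving in memory. We consider binary DCOPs with nonnegative utilities and a given pseudo tree, and we omit polynomial factors. Our contributions are as follows.

1. We give a deterministic scheme that finds a $(1-\varepsilon)$-optimal solution with $d^{\delta w}$ entries per agent in time $d^{O_{\varepsilon,\delta}(w)}$ (Theorem 1). For instance, the square root of the full table size suffices for time $d^{O(w/\varepsilon)}$.
2. For chains we remove the tables altogether and keep the exponent linear in $w$, at the price of a small expected additive error (Theorem 2).
3. We prove an unconditional lower bound for non-adaptive $(\max,+)$ programs (Theorem 3). For small $\varepsilon\le\delta$, it has the same form as the upper bound. For any small fixed $\varepsilon$, it shows that these programs cannot combine time $d^{O(w)}$ with memory $d^{o(w)}$.

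Our algorithms exchange contexts and utility values, and do not use regret-matching. Complete proofs are in the appendix.

## 2 Backgrounds

This section fixes notation for DCOPs, pseudo trees and dynamic programs.

### 2.1 Distributed Constraint Optimization Problems

Each of $n$ agents controls one variable, whose domain has size at most $d$, where $d\ge2$. Each edge $e=uv$ of the constraint graph carries a utility function $f_e:D_u\times D_v\to\mathbb R_{\ge0}$. The largest total utility is denoted by $\mathrm{OPT}$. The *range* of a constraint is $W_e=\max f_e-\min f_e$, and $W=\sum_eW_e$. The notation $O^*$ hides factors polynomial in the input size and $1/\varepsilon$.

A cost function becomes a utility function when subtracted from its maximum. Then $\mathrm{OPT}\le W$, so a $(1-\varepsilon)$-optimal solution has cost within $\varepsilon W$ of the minimum. We do not claim a multiplicative guarantee for costs, which would decide satisfiability exactly.

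### 2.2 Pseudo Tree

A *pseudo tree* is a rooted tree on the variables in which every constraint joins an ancestor to a descendant. A depth-first search tree is an example. The *separators* $Sep(v)$ are the proper ancestors of $v$ that are constrained with $v$ or with a descendant of $v$. A *context* of $v$ is an assignment to $Sep(v)$. The *width* is $w=\max_v|Sep(v)|$, and we assume $w\ge1$.

A *chain* is a pseudo tree with one leaf. A tree decomposition of width $w$ yields a pseudo tree of width at most $w$, and a path decomposition yields such a chain.

The best utility of the subproblem at $v$ under context $X$ is

$$U_v(X)=\max_{b\in D_v}\Big[\sum_{u\in AP(v)}f_{uv}(X(u),b)+\sum_{x\in C(v)}U_x\big((X,v{=}b)|_{Sep(x)}\big)\Big],\tag{1}$$

where $AP(v)$ contains the ancestors constrained with $v$ and $C(v)$ contains its children.

An *elimination forest* is defined like a pseudo tree but may have several roots. The *treedepth* of a graph is the least height of such a forest, counted in vertices. Given a forest of height $h$, backtracking evaluates Eq.(1) in time $O^*(d^h)$ with polynomial memory.

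### 2.3 Dynamic Programs

Fix a constraint graph and domains of size $d$. A $(\max,+)$ *program* is a fixed sequence of steps acting on registers. Each step writes one of the following into a register: the constant $0$, a utility entry $f_e(b,b')$, or the maximum or sum of two registers already written. The last step gives the output. The program is *$\varepsilon$-accurate* if, for all nonnegative utilities,

$$(1-\varepsilon)\,\mathrm{OPT}\le\text{output}\le\mathrm{OPT}.\tag{2}$$

This is the usual model of pure dynamic programming [Jerrum and Snir, 1982; Jukna and Seiwert, 2020], with memory measured in registers. A program need not follow any pseudo tree.

## 3 Context-based Search with Small Tables

We first describe a search procedure with bounded tables in Sect. 3.1. On its own it can take time exponential in $n$. Sect. 3.2 repairs this by freezing a small share of the variables.

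### 3.1 Guarded Caching Scheme

The procedure is a variant of adaptive caching [Marinescu and Dechter, 2009]. Fix a table dimension $k<w$ and a set $Z$ of *frozen* variables, each restricted to one default value. The other variables are *free*. Add a virtual vertex $\bot$ above the root.

A proper ancestor $g$ of $v$, possibly $\bot$, is *admissible* for $v$ if at most $k$ free separators of $v$ lie strictly below $g$. The parent is always admissible. A *hop* is a move from a variable to an admissible ancestor. The *guard* $g(v)$ is the first stop on a shortest sequence of hops from $v$ to $\bot$.

Agent $v$ keeps a table indexed by the values of its free separators strictly below $g(v)$, so it has at most $d^k$ entries. When $v$ receives a context, it returns the corresponding entry if there is one. Otherwise it evaluates Eq.(1), stores the result and returns it. The evaluation consists of one *trial* for each allowed value of $v$, during which $v$ queries its children. The table of $v$ is erased whenever $g(v)$ begins a trial.

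**Lemma 1.** *If every variable can reach $\bot$ in at most $h$ hops, the scheme computes the optimum with $Z$ frozen, and each agent makes at most $d^{(k+1)h}$ trials.*

To see why freezing matters, consider a chain in which each variable is constrained with its $w$ predecessors, and let $k=\lfloor w/2\rfloor$. With nothing frozen, a hop climbs at most $k+1$ positions, and Lemma 1 is no better than exhaustive search. Now freeze $k+1$ consecutive variables. The next agent has at most $k$ free separators, so it hops directly to $\bot$ and never erases its table. Freezing one such run in every $a$ runs bounds the number of hops by $O(a)$, whatever the length of the chain.

### 3.2 Layered Freezing Scheme

In a general pseudo tree, a variable can remain a separator for arbitrarily long, and freezing it affects all branches below it. We handle this with a nested version of the shifting technique of Baker [1994]. The layering of Dvořák and Sereni [2020] lowers the width by one per level in order to disconnect the graph. Ours lowers it by $k+1$ per level, because up to $k$ variables may pass through a cut in a table.

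A *region* is a set of variables that induces a subtree. A region $R$ has *rank* $j$ if

$$|Sep(v)\cap R|<(j+1)(k+1)\quad\text{for all }v\in R.\tag{3}$$

The whole tree has rank $L=\lfloor w/(k+1)\rfloor$.

We split a region $R$ of rank $j\ge1$ into *parts*. The part $Q$ rooted at $q$ consists of those $v\in R$ at or below $q$ for which every variable on the path from $q$ to $v$ has fewer than $j(k+1)$ separators at or below $q$. The first part is rooted at the root of $R$ and has *layer* $0$. Every $q'\in R\setminus Q$ whose parent is in $Q$ starts a new part, whose layer is one more than that of $Q$.

Each part has rank $j-1$. We split it in turn, down to rank $0$. Thus each variable lies in one part at each of $L$ levels.

For an integer $a\ge2$ and $i\in\{0,\dots,a-1\}$, let $Z_i$ be the union of all parts, at all levels, whose layer is congruent to $i$ modulo $a$.

**Lemma 2.** *Each variable belongs to at most $L$ of the sets $Z_i$. When any one $Z_i$ is frozen, every variable can reach $\bot$ in at most $2a^L$ hops.*

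The algorithm runs guarded caching once for each $Z_i$ and keeps the best result.

**Theorem 1.** *Consider a binary DCOP with nonnegative utilities and a given pseudo tree of width $w$. For an integer $0\le k<w$ and $\varepsilon\in(0,1)$, put*

$$L=\Big\lfloor\frac{w}{k+1}\Big\rfloor,\qquad \tau=2(k+1)\Big\lceil\frac{2L}{\varepsilon}\Big\rceil^{L}.$$

*A solution of utility at least $(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time $O^*(d^\tau)$, with at most $d^k$ table entries per agent and polynomial additional memory. After polynomial-time preprocessing, every message follows an edge of the pseudo tree and holds at most one context and $O(1)$ numbers.*

*In particular, for $\delta\in(0,1)$ and $k=\lfloor\delta w\rfloor$, the tables have at most $d^{\delta w}$ entries and*

$$\tau\le2(\lfloor\delta w\rfloor+1)\Big\lceil\frac2{\varepsilon\delta}\Big\rceil^{1/\delta}.$$

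Fix $\varepsilon$ and let $\delta$ tend to zero slowly enough as $n$ grows. Theorem 1 then gives memory $O^*(d^{o(w)})$ and time $O^*(d^{o(w\log n)})$. This is the combination that Allender *et al.* [2014] conjecture to be impossible for exact solving.

The proof also applies to constraints of arity $r$, with $rL$ in place of $2L$, when the pseudo tree is taken for the primal graph.

## 4 Scaling Down to Polynomial Memory

Deng *et al.* [2021] observe that the pseudo trees of large problems tend to have few branches. In this section we show that chains need no tables, and then extend the result to trees with few leaves.

### 4.1 Random Splitting Scheme

Discard constant constraints and isolated variables. Number the remaining constraints in the order in which their lower endpoints appear on the chain. Write $W_z$ for the range of constraint $z$, and $W(Q)=\sum_{z\in Q}W_z$. The *span* $J_y$ of a variable $y$ is the smallest interval of indices that contains all its constraints. Put

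$$\eta=\varepsilon/16,\qquad A=(w+1)\big(1+2\ln(1/\eta)\big),\qquad r=\lceil\log_2(2/\varepsilon)\rceil.$$

We split the indices as in a weighted randomized search tree [Seidel and Aragon, 1996]. The first *cell* is the whole interval. In a cell $Q$, choose a pivot $z$ with probability $W_z/W(Q)$. Every variable $y$ with $z\in J_y\subseteq Q$ is *placed* at this cell, and we write $Q_y=Q$. Then recurse on the nonempty intervals on the two sides of $z$.

A variable $y$ is *retained* if $W(Q_y)\le W(J_y)/\eta$. The *load* $\Lambda(z)$ is the number of retained variables $y$ with $z\in Q_y$. We keep constraint $z$ if both its variables are retained and $\Lambda(z)\le3Ar$. The cells give a shallow elimination forest for the kept constraints, which we solve by backtracking. The other variables take arbitrary values.

**Theorem 2.** *Consider a binary DCOP with a given chain of width $w$, and let $\varepsilon\in(0,1)$. The scheme returns a solution of expected utility at least $\mathrm{OPT}-\varepsilon W$. On every run it uses polynomial memory and time $O^*\big(d^{O(w\log^2(2/\varepsilon))}\big)$.*

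A uniformly random assignment shows that $\mathrm{OPT}\ge W/d^2$. Replacing $\varepsilon$ by $\varepsilon/d^2$ therefore gives expected utility at least $(1-\varepsilon)\mathrm{OPT}$.

### 4.2 Pseudo Trees with Few Branches

Suppose the pseudo tree has $\ell$ leaves. List its variables in preorder, always visiting last a child with the most leaves below it, and regard the list as a chain.

A separator of $v$ in this chain lies either in $Sep(v)$ or in $Sep(x)\cup\{x\}$, for a proper ancestor $x$ that still has an unvisited child. The number of leaves at least halves on the way from such an $x$ towards $v$, so there are at most $\log_2\ell$ of them. Hence Theorem 2 applies with width $w+(w+1)\log_2\ell$.

## 5 Lower Bounds

The constant in Theorem 1 grows quickly as $\delta$ decreases, whereas Theorem 2 has no such growth. In this section we show that for $(\max,+)$ programs the growth is unavoidable on general pseudo trees.

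**Hard constraint graphs.** We use the handle construction of Dvořák and Sereni [2020], with different weights. The lower bounds in that work and in [Hodor *et al.*, 2026] fix the treewidth and let the fraction of deleted vertices tend to zero. We need a bound that survives the deletion of a fixed fraction of the edges as the treewidth grows, and we obtain it by an entropy argument.

**Lemma 3.** *For all integers $B\ge2$ and $m\ge1$, there is a graph $H$ of treewidth at most $4096m$, with edge weights summing to $1$, such that deleting edges of total weight at most $1/(256B)$ always leaves treedepth greater than $B^m$.*

**From treedepth to time.** Let $H[s]$ be obtained by replacing each vertex of $H$ with a block of $s$ variables and each edge with a complete bipartite graph. We show that a short program with few registers for $H[s]$ yields a shallow elimination forest for most of $H$. The proof combines the parse trees of Jerrum and Snir [1982] with a recursive division of time into epochs, an idea used for resolution by Beame *et al.* [2016].

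**Lemma 4.** *Let $H$ have nonnegative edge weights summing to $1$, and let $h,p$ be positive integers with $2^p\ge|V(H)|$. Suppose that deleting edges of total weight at most $128\varepsilon$ always leaves treedepth greater than $h^2$. Then, for every $d\ge2$, every $\varepsilon$-accurate program for $H[24p]$ with at most $d^p$ registers has more than $d^{ph}$ steps.*

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $\varepsilon,\delta\in(0,c]$ and all sufficiently large $w$, there is a constraint graph of treewidth at most $w$ with $O_{\varepsilon,\delta}(w)$ variables on which, for every $d\ge2$, every $\varepsilon$-accurate $(\max,+)$ program with at most $d^{\delta w}$ registers has more than*

$$d^{\,\delta w\,(1/\varepsilon)^{c/\delta}}$$

*steps.*

**Comparison with the upper bound.** The control flow of guarded caching does not depend on the utilities. The value in Theorem 1 is thus computed by an $\varepsilon$-accurate program with $O(nd^k)$ registers. Since the hard graphs have $O_{\varepsilon,\delta}(w)$ variables, polynomial factors in the memory are absorbed by doubling $\delta$.

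For $\varepsilon\le\delta\le c/2$ and large $w$, the best time exponent for programs with $O^*(d^{\delta w})$ registers is therefore

$$w\cdot(1/\varepsilon)^{\Theta(1/\delta)}.$$

For fixed $\varepsilon\le c$, letting $\delta\to0$ shows that these programs cannot combine time $O^*(d^{O(w)})$ with memory $O^*(d^{o(w)})$.

**Scope.** Theorem 3 does not cover algorithms whose control flow depends on the utilities, such as pruning and adaptive sampling. Nor does it cover neural estimators or relaxations whose output can exceed $\mathrm{OPT}$. For fixed $\varepsilon$, a gap remains between the constants $2^{\Omega(1/\delta)}$ and $2^{O((1/\delta)\log(1/\delta))}$.

## 6 Conclusion

Full context tables are not needed for near-optimal solutions in single-exponential time. With nonnegative utilities, any fixed root of their size suffices, and on chains polynomial memory suffices for a small additive error. For $(\max,+)$ programs, the time exponent on general pseudo trees must grow exponentially in $1/\delta$. The constants are large when $\delta$ is small, and we have not evaluated the schemes empirically. It remains open whether adaptive or learned methods can achieve time $O^*(d^{O_\varepsilon(w)})$ with polynomial memory on every pseudo tree.

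## Appendix A: Proofs for Section 3

### Proof of Lemma 1

Regard the whole run as a single trial of $\bot$. Between two erasures of its table, all queries to $v$ occur within one trial of $g(v)$. During that trial, $g(v)$ and its ancestors keep their values, and frozen variables never change. The table index therefore determines the whole context of $v$. By induction from the leaves, every answer equals Eq.(1) with $Z$ frozen.

Let $N(v)$ be the number of trials of $v$, with $N(\bot)=1$. During one trial of $g(v)$, agent $v$ fills at most $d^k$ entries, each with at most $d$ trials. Thus $N(v)\le d^{k+1}N(g(v))$. Following guards reaches $\bot$ in at most $h$ hops, so $N(v)\le d^{(k+1)h}$. ∎

### Proof of Lemma 2

A variable lies in $L$ parts, and each part contributes to one set $Z_i$. This proves the first statement.

Let $Q$ be a part of a region $R$ of rank $j$, with root $q$. Let $q'\in R\setminus Q$ have its parent in $Q$. By the definition of $Q$, the variable $q'$ has at least $j(k+1)$ separators at or below $q$. They lie on the path from $q$ to the parent of $q'$, and hence in $Q$. By Eq.(3),

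$$|Sep(q')\cap(R\setminus Q)|\le k.\tag{4}$$

Freeze $Z_i$, and put $h_j=1+a+\dots+a^j$.

*Claim.* From any variable of a rank-$j$ region $R$ of the construction, the parent of the root of $R$ can be reached in at most $h_j$ hops.

Whenever the claim holds, the root of $R$ can also be reached in at most $h_j$ hops, by shortening or omitting the last hop. Shortening a hop preserves admissibility.

For $j=0$, Eq.(3) shows that one hop suffices. For $j\ge1$, climb through successive parts of $R$, using at most $h_{j-1}$ hops in each. Stop at the first root $q'$ of a part such that either $q'$ is the root of $R$, or the parent of $q'$ lies in a part $Q$ whose layer is congruent to $i$. Layers decrease by one from each part to the next, so at most $a$ parts are traversed.

In the first case, $q'$ hops to its parent. In the second case $Q$ is frozen, so by Eq.(4) the variable $q'$ has at most $k$ free separators in $R$. The parent of the root of $R$ is then admissible for $q'$. The total is at most $ah_{j-1}+1=h_j$, proving the claim.

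Finally, $h_L\le2a^L$ because $a\ge2$. ∎

### Proof of Theorem 1

*Quality.* Take $a=\lceil2L/\varepsilon\rceil$ and an optimal assignment $X^*$. Resetting $Z_i$ to its default values loses at most the utility that $X^*$ obtains from constraints meeting $Z_i$, since utilities are nonnegative. By Lemma 2, each constraint meets at most $2L$ of the $a$ sets. The average loss over $i$ is at most $(2L/a)\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. Hence the best run has value at least $(1-\varepsilon)\mathrm{OPT}$.

*Time.* Parts and guards are computed from the root downwards in polynomial time. By Lemmas 1 and 2, each agent makes at most $d^\tau$ trials in each of the $a$ runs.

To recover a solution for the best $i$, process the agents from the root downwards. With its ancestors fixed, each agent reruns the search on its subtree with empty tables and adopts a maximizing value. The bound of Lemma 1 applies to each of these $n$ runs, with every fixed ancestor counted as making one trial.

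*Messages.* A query contains a context and an answer contains one value. To implement erasure, a query to $v$ also reports the depth of the highest ancestor that has begun a trial since the previous query to $v$. The parent computes this number as the minimum of its own depth and the numbers it has received in the meantime. Agent $v$ erases its table if the reported ancestor is $g(v)$ or lies above it.

For $k=\lfloor\delta w\rfloor$ we have $L<1/\delta$, which gives the last statement. ∎

## Appendix B: Proof of Theorem 2

*Overlap.* Suppose $z\in J_y$, and let $v$ be the lower endpoint of constraint $z$. Then $y$ has a constraint whose lower endpoint is at or above $v$, and one whose lower endpoint is at or below $v$. Hence $y\in Sep(v)\cup\{v\}$. So each index lies in at most $w+1$ spans, and at most $w+1$ variables are placed at any cell.

*Retention.* Let $J_y^z$ be the smallest interval containing $J_y$ and $z$. We have $z\in Q_y$ exactly when the first pivot chosen in $J_y^z$ lies in $J_y$. That pivot is distributed over $J_y^z$ in proportion to weight. Therefore

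$$\Pr[z\in Q_y]=W(J_y)/W(J_y^z).\tag{5}$$

If $y$ is not retained, some endpoint $z$ of $Q_y$ satisfies $W(J_y^z)>W(J_y)/(2\eta)$. On each side of $J_y$, consider the nearest index with this property, if there is one. By Eq.(5), it belongs to $Q_y$ with probability less than $2\eta$. Thus $y$ fails to be retained with probability at most $4\eta$.

*Expected load.* Choose an index $z$ with probability $W_z/W$, independently of the pivots. A variable $y$ contributes to $\Lambda(z)$ only if $z\in Q_y$ and $W(J_y^z)\le W(J_y)/\eta$. By Eq.(5),

$$\mathbb E\,\Lambda(z)\le\sum_y\frac{W(J_y)}{W}\sum_{z:\,W(J_y^z)\le W(J_y)/\eta}\frac{W_z}{W(J_y^z)}.$$

The indices in $J_y$ contribute $1$ to the inner sum. Those on either side contribute at most $\int_{W(J_y)}^{W(J_y)/\eta}dx/x=\ln(1/\eta)$. Since $\sum_yW(J_y)\le(w+1)W$, we obtain $\mathbb E\,\Lambda(z)\le A$.

*Tail of the load.* Reveal the nested cells containing $z$ one at a time. When a cell $Q$ is reached, $z$ is conditionally distributed over $Q$ in proportion to weight, and the pivots in $Q$ are fresh. The preceding calculation, applied to the variables with $J_y\subseteq Q$, bounds the conditional expectation of the remaining load by $A$. By Markov's inequality, the remaining load exceeds $2A$ with conditional probability at most $1/2$.

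Divide the sequence of cells into stages, ending a stage as soon as its load exceeds $2A$. One cell adds at most $w+1\le A$, so every stage has load at most $3A$. The event $\Lambda(z)>3Ar$ requires $r$ completed stages, and so has probability at most $2^{-r}\le\varepsilon/2$.

*Quality.* The expected total range of the discarded constraints is at most $(8\eta+\varepsilon/2)W=\varepsilon W$. An assignment that is optimal for the kept constraints falls short of $\mathrm{OPT}$ by at most the total discarded range.

*Time and memory.* Consider the variables that occur in kept constraints. In the tree of cells, replace each cell by a path of those variables placed at it, skipping cells that have none.

If $z$ is a kept constraint on $y$ and $y'$, then $Q_y$ and $Q_{y'}$ both contain $z$, so they are nested. The result is therefore an elimination forest for the kept constraints. Moreover, $y$ and all its ancestors are retained variables whose cells contain $z$. The depth of $y$ is thus at most

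$$\Lambda(z)\le3Ar=O\big(w\log^2(2/\varepsilon)\big).$$

Backtracking on this forest gives the stated bounds. ∎

## Appendix C: Proofs for Section 5

### Proof of Lemma 3

Put $t=4096m$, $K=4B$, $\eta=1/(256B)$ and $N=B^m/\eta$.

*Construction.* Let $H_0$ consist of $N$ isolated vertices, with the uniform distribution $\mu_0$. The graph $H_j$ has $K+1$ generations of copies of $H_{j-1}$. Generation $1$ is a single copy. For each vertex $y$ in generation $i\le K$, generation $i+1$ contains a separate copy, all of whose vertices are joined to $y$. We call $y$ the *handle* of that copy.

Adding a handle raises the treewidth of a copy by at most one, and these pieces are glued at single vertices. Hence $H_j$ has treewidth at most $j$.

A *walk* $v_1,\dots,v_{K+1}$ in $H_j$ is sampled as follows. Draw $v_1$ from $\mu_{j-1}$ in generation $1$. Draw each $v_{i+1}$ from $\mu_{j-1}$ in the copy with handle $v_i$. Independently, let $I=K+1$ with probability $1/2$, and otherwise let $I$ be uniform in $\{1,\dots,K\}$. Define $\mu_j$ as the law of $v_I$. By induction, no vertex has probability above $1/N$.

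Let $H=H_t$ and draw $v$ from $\mu_t$. Let $C_j$ be the copy of $H_j$ containing $v$. Given $C_j$, the vertex $v$ has law $\mu_j$ on it. Also, $C_{j-1}$ determines $C_j$.

To define the edge weights, choose $j$ uniformly in $\{1,\dots,t\}$, sample $C_j$ and a walk in it, and choose one of the $K$ edges of the walk uniformly. The weight of an edge is its probability of being chosen.

*Broken edges.* Suppose that deleting weight at most $\eta$ leaves a graph with an elimination forest $F$ of height at most $B^m$. Call a walk edge $v_iv_{i+1}$ *broken* if $v_i$ is not an ancestor of $v_{i+1}$ in $F$.

For a broken edge, either the edge was deleted or $v_{i+1}$ is an ancestor of $v_i$. Given $v_i$, the latter has probability at most $B^m/N=\eta$. Let $b_j$ be the probability that a walk in $C_j$ has a broken edge. Then

$$\frac1t\sum_{j=1}^tb_j\le2K\eta=\frac1{32}.\tag{6}$$

*Depth profiles.* For a vertex $x$, let $Y_j(x)$ count its ancestors in $F$, including itself, that lie in its own copy of $H_j$. Put $\ell_j(x)=\lfloor\log_BY_j(x)\rfloor$. This sequence is nondecreasing in $j$ and takes values in $\{0,\dots,m\}$. With $\gamma_j=\Pr[\ell_j(v)>\ell_{j-1}(v)]$, we get

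$$\frac1t\sum_{j=1}^t\gamma_j\le\frac mt=\frac1{4096}.\tag{7}$$

The profile $\Pi=(\ell_0(v),\dots,\ell_{t-1}(v))$ has at most $\binom{t+m}{m}\le(4097e)^m<e^{10m}$ possible values. Let $\iota_j$ be the mutual information between $\Pi$ and $C_{j-1}$ given $C_j$, in natural units. By the chain rule, $\sum_j\iota_j$ is at most the entropy of $\Pi$, and so at most $10m$. By concavity,

$$\frac1t\sum_{j=1}^t\sqrt{2\iota_j}\le\sqrt{20/4096}<0.07.\tag{8}$$

*Little information forces growth.* We now prove that, for every $j$,

$$\gamma_j\ge\tfrac18-\sqrt{2\iota_j}-b_j.\tag{9}$$

Sample $C_j$, a walk in it and the index $I$, so that $v=v_I$. Write $A_i=\ell_{j-1}(v_i)$. Given $C_j$, let $A^*$ have the same law as $A_I$ and be independent of the walk and of $I$.

The relative entropy of the law of $(C_{j-1},A_I)$ with respect to that of $(C_{j-1},A^*)$ is the mutual information between $A_I$ and $C_{j-1}$ given $C_j$. This is at most $\iota_j$, since $A_I$ is a coordinate of $\Pi$. By Pinsker's inequality, every function $\psi$ with values in $[0,1]$ satisfies

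$$\mathbb E\,\psi(C_{j-1},A_I)\ge\mathbb E\,\psi(C_{j-1},A^*)-\Delta,\qquad\Delta=\sqrt{\iota_j/2}.\tag{10}$$

Note that $C_{j-1}$ determines $C_j$, the index $I$ and the vertices $v_1,\dots,v_{I-1}$. Let $\rho(\alpha)$ be the fraction of indices $i\le K$ with $A_i\ge\alpha$.

First take $\psi(C_{j-1},\alpha)=\mathbf 1[I\le K]\cdot\Pr[A^*\le\alpha\mid C_j]$. Of two independent, identically distributed numbers, the first is at most the second with probability at least $1/2$. Hence the expectation on the right of Eq.(10) is at least $1/4$. The expectation on the left equals $\frac12\mathbb E\rho(A^*)$. Thus $\mathbb E\rho(A^*)\ge\frac12-2\Delta$. Since $\rho\le1$, it follows that

$$\Pr[\rho(A^*)\ge\tfrac14]\ge\tfrac14-2\Delta.$$

Next take $\psi(C_{j-1},\alpha)=\mathbf 1[I=K+1\text{ and }\rho(\alpha)\ge\frac14]$. This is well defined, because $C_{j-1}$ determines $\rho$ when $I=K+1$. The index $I$ is independent of the walk and $A^*$, so Eq.(10) gives

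$$\Pr[I=K+1\text{ and }\rho(A_{K+1})\ge\tfrac14]\ge\tfrac18-2\Delta.$$

Suppose this event occurs and no walk edge is broken. Then all of $v_1,\dots,v_K$ are ancestors of $v=v_{K+1}$. At least $K/4=B$ of them have at least $B^{A_{K+1}}$ ancestors in their own copies of $H_{j-1}$. These copies are disjoint and lie in $C_j$. Hence $Y_j(v)\ge B^{A_{K+1}+1}$, which means $\ell_j(v)>\ell_{j-1}(v)$. This proves Eq.(9).

Averaging Eq.(9) over $j$ and using Eqs.(6)–(8) gives $\frac1{4096}\ge\frac18-0.07-\frac1{32}>0.02$, a contradiction. ∎

### Proof of Lemma 4

Put $s=24p$ and $M=d^p$, and write $[v]$ for the block of a vertex $v$ of $H$. Suppose an $\varepsilon$-accurate program has at most $M$ registers and at most $M^h$ steps. Pad it to exactly $M^h$ steps by repeatedly taking the maximum of the output with itself. A step is *live at time $\theta$* if its result is in a register just after step $\theta$. At most $M$ steps are live at any time.

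*Derivations.* A *derivation* of a step $\sigma$ is a rooted tree whose nodes are labeled by steps, with root labeled $\sigma$. A node for an entry or a constant is a leaf. A sum node has a derivation of each operand below it. A maximum node has a derivation of one operand below it. The value of a step is the largest sum of leaves over its derivations.

A leaf $f_{yz}(b,b')$ *assigns* $b$ to $y$ and $b'$ to $z$. No derivation of the output assigns two different values to one variable. Otherwise, set the two conflicting entries to $1$ and all other entries to $0$. The output would then be at least $2$ while $\mathrm{OPT}=1$, contrary to Eq.(2).

Say that a step $\sigma$ *fixes* $y$ to $b$ if some derivation of $\sigma$ assigns $b$ to $y$ and none assigns another value to $y$. Let $\phi_\sigma$ be any full assignment that agrees with all the values fixed by $\sigma$. It depends only on the program.

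*An assignment that is rarely guessed.* Given an assignment $X$, call $v$ *guessed at time $\theta$* if, for some step $\sigma$ live at time $\theta$, the assignments $\phi_\sigma$ and $X$ agree on at least $3s/4$ variables of $[v]$.

Let $X$ be uniformly random, and let $\xi$ be the number of agreements on $[v]$ with one fixed assignment. Then $\mathbb E\,(d+1)^\xi=2^s$, so

$$\Pr[\xi\ge3s/4]\le2^s(d+1)^{-3s/4}\le d^{-s/6}=M^{-4}.$$

The second inequality is equivalent to $2^{12}d^2\le(d+1)^9$, which holds for all $d\ge2$. Thus $v$ is guessed at a given time with probability at most $M^{-3}$.

The whole run is the *epoch* of level $0$. Each epoch of level $i<h$ is divided into $M$ equal consecutive epochs of level $i+1$. The last times of these $M$ subepochs are its *checkpoints*.

A vertex is guessed at some checkpoint of a given epoch with probability at most $M^{-2}$. These events are independent for different vertices, because the blocks are disjoint. As $|V(H)|\le M$, the probability that at least $h$ of them occur is at most $M^hM^{-2h}=M^{-h}$. There are fewer than $M^h$ epochs of level below $h$. We can therefore fix $X$ with the following property:

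$(*)$ For every epoch of level below $h$, at most $h-1$ vertices are guessed at its checkpoints.

*A heavy subgraph.* Consider an edge $uv$ of $H$ with weight $\omega$, and variables $y\in[u]$, $z\in[v]$. Give the entry $f_{yz}(X(y),X(z))$ utility $\omega/s^2$. Give all other entries utility $0$. Then $\mathrm{OPT}=1$, so the output has a derivation $\mathcal D$ of value at least $1-\varepsilon$.

Call a leaf of $\mathcal D$ *correct* if it has the form $f_{yz}(X(y),X(z))$. Call an edge of $H$ *good* if all but at most $s^2/128$ of its $s^2$ constraints have a correct leaf.

An entry occurs at most once in $\mathcal D$, as Eq.(2) shows when that entry is $1$ and all others are $0$. So the constraints without a correct leaf account for utility at most $\varepsilon$ under $X$, and the edges that are not good have total weight at most $128\varepsilon$. Let $H'$ be the graph of good edges. We will show that it has treedepth at most $h^2$, contrary to the hypothesis. Isolated vertices may be ignored.

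*Variables that a step must fix.* A node of $\mathcal D$ *touches* $y$ if its subtree contains a correct leaf involving $y$. It *closes* $y$ if it touches $y$ and its subtree contains all correct leaves involving $y$.

**Claim 1.** If a node $\beta$ touches $y$ and no child of $\beta$ closes $y$, then the step of $\beta$ fixes $y$ to $X(y)$.

Suppose first that $\beta$ does not close $y$. Then a leaf outside its subtree assigns $X(y)$ to $y$. Replacing the subtree by any derivation of the same step gives a derivation of the output. So no such derivation assigns another value to $y$, as required.

Now suppose that $\beta$ closes $y$. If $\beta$ is a leaf, the claim is immediate. Otherwise it must be a sum node, and both its children touch $y$ without closing it. By the first case both operands fix $y$ to $X(y)$, and hence so does their sum. This proves Claim 1.

For a vertex $v$ of $H'$, let $\sigma(v)$ be the earliest step that labels a node closing more than $s/16$ variables of $[v]$. Such a node exists, because $v$ has a good edge and so the root closes at least $127s/128$ of these variables.

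**Claim 2.** If $uv$ is good and $\sigma(u)\le\theta\le\sigma(v)$, then $v$ is guessed at time $\theta$.

Start at a node that defines $\sigma(u)$. Let $\beta$ be its highest ancestor, possibly itself, whose step is at most $\theta$. The step of $\beta$ is live at time $\theta$: either its parent reads it after time $\theta$, or it is the final step.

The node $\beta$ closes more than $s/16$ variables of $[u]$. A variable of $[v]$ that $\beta$ does not touch shares no correct leaf with any of them. Since $uv$ is good, there are fewer than $(s^2/128)/(s/16)=s/8$ untouched variables in $[v]$.

Each child of $\beta$ has a step earlier than $\sigma(v)$, so it closes at most $s/16$ variables of $[v]$. There are at most two children. By Claim 1, the step of $\beta$ fixes at least $s-s/8-2s/16=3s/4$ variables of $[v]$ to their values in $X$. This proves Claim 2.

*A shallow forest.* For an epoch $E$ of level $i<h$, let $H'_E$ be the subgraph of $H'$ induced by the vertices with $\sigma(v)\in E$. Remove the vertices guessed at checkpoints of $E$. By $(*)$, there are at most $h-1$ of them.

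By Claim 2, no remaining edge joins vertices whose times lie in different subepochs, since a checkpoint would lie between those times. If $i=h-1$, every time in $E$ is a checkpoint, so no edge remains at all.

By downward induction on $i$, the graph $H'_E$ has treedepth at most $(h-i)(h-1)+1$. For $i=0$ this is at most $h^2$, which is the desired contradiction. ∎

### Proof of Theorem 3

We make no attempt to optimize constants. Take $c=2^{-32}$, and put

$$B=\lfloor2^{-15}/\varepsilon\rfloor,\qquad r=\lfloor2^{-19}/\delta\rfloor,\qquad h=B^r.$$

Then $B\ge\varepsilon^{-1/2}$, $r\ge2^{-20}/\delta$ and $128\varepsilon\le1/(256B)$. In particular, $h\ge(1/\varepsilon)^{c/\delta}$.

Apply Lemma 3 with $m=2r$. It gives a graph $H$, depending only on $\varepsilon$ and $\delta$, in which deleting weight at most $128\varepsilon$ leaves treedepth greater than $h^2$.

Let $p=\lceil\delta w\rceil$. For large $w$ we have $2^p\ge|V(H)|$ and $p\le2\delta w$. The graph $H[24p]$ has $O_{\varepsilon,\delta}(w)$ variables. Replacing each vertex by its block in a tree decomposition of $H$ shows that its treewidth is less than

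$$24p\,(8192r+1)\le48\cdot8193\cdot2^{-19}\,w<w.$$

By Lemma 4, every $\varepsilon$-accurate program for this graph with at most $d^{\delta w}\le d^p$ registers has more than $d^{ph}\ge d^{\,\delta w(1/\varepsilon)^{c/\delta}}$ steps. ∎
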